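# Optimal Rates of Convergence for Approximate Solutions of Strongly Monotone Quasi-Variational Inequalities with a Translated Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Alleche and Rădulescu asked about the convergence of the $\varepsilon$-solutions of a quasi-equilibrium problem. We determine how slow it can be for Lipschitz, strongly monotone quasi-variational inequalities whose constraint is a translated compact convex set, under the usual contraction condition. The error is always $O(\sqrt\varepsilon)$, and it is $O(\varepsilon)$ in the plane. In Euclidean $\mathbb R^n$ with $n\ge3$, it depends on the geometry of the domain. On a full-dimensional polytope, a nondecreasing function $\omega$ is a lower bound for the worst error of some problem if and only if $\int_0^1(\omega(\varepsilon)/\sqrt\varepsilon)^{n-1}\,d\varepsilon/\varepsilon$ is finite. For fixed constraints, the exponent $n-1$ is replaced by $2$, on every proper closed convex domain with interior. At a twice differentiable boundary point with extreme principal curvatures $k_-\le k_+$ and $k_+>0$, the full order $\sqrt\varepsilon$ can occur exactly when the Lipschitz constant allowed for the translation exceeds $2\sqrt{k_-k_+}/(k_-+k_+)$.

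**Keywords** Quasi-equilibrium problem · Approximate solution · Rate of convergence · Convex polytope · Principal curvature

**Mathematics Subject Classification** 47J20 · 49J40 · 49K40 · 52A20

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] contains optimization problems, variational inequalities and noncooperative games as special cases. When the constraint set depends on the unknown, one speaks of a quasi-equilibrium problem. Castellani and Giuli [2] obtained approximate solutions of such problems by replacing each constraint set with its $\varepsilon$-neighborhood in the domain $C$. Alleche and Rădulescu [3] gave an existence theorem for these $\varepsilon$-solutions with sub-lower semicontinuous constraints, and closed their paper by asking about convergence as $\varepsilon\to0$.

Continuity of the data yields no rate of convergence (Remark 2.1). To see how far a convergence theory can go, we consider the standard well-posed model of Nesterov and Scrimali [4]. Its bifunction comes from a Lipschitz, strongly monotone operator, and its constraint set is a translate $K+m(x)$, where $m$ has a small Lipschitz constant $\kappa$. Lower bounds for this model apply to every larger class.

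The closest earlier results belong to perturbation theory. Metric projections and well-conditioned minimizers are Hölder continuous of order $1/2$ with respect to the Hausdorff distance between constraint sets [5,6]. Lipschitz estimates hold for polyhedral constraint sets with moving right-hand sides [7]. Ross and Witt Nyström [8] proved that the minimizer of a jointly convex function, strongly convex in the unknown, is differentiable at almost every value of the parameter. These results do not decide the rate at the particular value $\varepsilon=0$ for the particular perturbation used in [2,3], which is a Minkowski sum with a ball followed by an intersection with $C$.

We measure rates by the integrals
$$\int_0^1\Big(\frac{\omega(\varepsilon)}{\sqrt\varepsilon}\Big)^q\,\frac{d\varepsilon}{\varepsilon}.\tag{1}$$
Section 2 contains the tools. In Sect. 3, we show that the error in the above model is $O(\sqrt\varepsilon)$, and $O(\varepsilon)$ in dimension at most two. For fixed constraints, in any space of dimension at least three that is isomorphic to a Hilbert space, the possible lower bounds are exactly those for which (1) is finite with $q=2$. This holds on every closed convex domain with interior other than the whole space.

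Our main results concern moving constraints, where the domain matters. In Sect. 4, we treat a solution in the relative interior of a face of codimension $k\ge1$ of a polyhedron in dimension $n\ge3$. The exponent becomes $q=\min\{k+1,n-1\}$, and it is optimal for every strictly convex norm. In Sect. 5, we treat twice differentiable boundary points in Euclidean space. There is an exact threshold for $\kappa$, determined by the principal curvatures, up to which $q=2$ and beyond which the order $\sqrt\varepsilon$ occurs.

## 2 Notations and Preliminaries

Throughout, $E\ne\{0\}$ is a real reflexive Banach space with closed unit ball $B$, and $C\subset E$ is closed and convex with nonempty interior. We write $d_C$ for the distance to $C$. The letter $N$ denotes positive constants that may change from line to line. They depend on the data, but not on $\varepsilon$ or on the approximate solution considered.

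Given $A:C\rightrightarrows C$ and $\Phi:C\times C\to\mathbb R$, the quasi-equilibrium problem is
$$\text{find }x^*\in A(x^*)\text{ such that }\Phi(x^*,y)\ge0\quad\forall y\in A(x^*).\tag{QEP}$$
Put $A_\varepsilon(x)=\{y:\operatorname{dist}(y,A(x))<\varepsilon\}$. As in [3], an *$\varepsilon$-solution* is a point $x\in\operatorname{cl}(\operatorname{fix}(A_\varepsilon\cap C))$ such that $\Phi(x,y)\ge0$ for all $y\in A_\varepsilon(x)\cap C$. Here $\operatorname{fix}$ denotes the set of fixed points.

We call the problem *admissible* if the following conditions hold:

1. $\Phi(x,y)=\langle Lx,y-x\rangle$, where $L:C\to E^*$ is $\Lambda$-Lipschitz and $\langle Lx-Ly,x-y\rangle\ge\mu\|x-y\|^2$ on $C$;
2. $A(x)=K+m(x)\subset C$, where $K$ is nonempty, compact and convex, and $m:C\to E$ is $\kappa$-Lipschitz;
3. $\delta:=\mu-\kappa\Lambda>0$.

In particular, $\kappa<1$. For a nonempty, bounded, closed and convex $P\subset C$, let $S(P)$ be the unique $x\in P$ with $\langle Lx,y-x\rangle\ge0$ for all $y\in P$. It exists by the Hartman–Stampacchia theorem [9]. We put $P^\varepsilon=(P+\varepsilon B)\cap C$.

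**Lemma 2.1** *An admissible problem has a unique solution $x^*$. A point $x\in C$ is an $\varepsilon$-solution if and only if $x=S(A(x)^\varepsilon)$.*

*Proof* The first assertion is the contraction argument of [4]. Let $z=S(A(x))$, $z'=S(A(x'))$ and $v=m(x)-m(x')$. Testing with $z'+v$ and $z-v$ gives $\mu\|z-z'\|^2\le\langle Lz-Lz',v\rangle$. Hence $S\circ A$ is a contraction with constant $\kappa\Lambda/\mu$.

The set $A_\varepsilon(x)\cap C$ is dense in $A(x)^\varepsilon$, and $x\mapsto\operatorname{dist}(x,A(x))$ is continuous. Thus every $\varepsilon$-solution satisfies $x=S(A(x)^\varepsilon)$.

Conversely, suppose that this equality holds, and write $x=p+b$ with $p\in A(x)$ and $\|b\|\le\varepsilon$. For $0<\eta\le1$, the point $x_\eta=x-\eta b$ lies in $C$, and
$$\operatorname{dist}(x_\eta,A(x_\eta))\le(1-\eta+\kappa\eta)\varepsilon<\varepsilon.$$
So $x\in\operatorname{cl}(\operatorname{fix}(A_\varepsilon\cap C))$. □

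Upper bounds will be stated for the nondecreasing function
$$\rho(\varepsilon)=\sup\{\|x-x^*\|:\ x\text{ is an }\varepsilon'\text{-solution for some }0<\varepsilon'\le\varepsilon\},$$
with $\sup\emptyset=0$. We say that a problem *attains* a function $\omega$ if, for every sufficiently small $\varepsilon>0$, it has an $\varepsilon$-solution $x$ with $\|x-x^*\|\ge\omega(\varepsilon)$.

*Remark 2.1* Without condition 3 there is no rate. Take $C=[0,1]$, $Lx=x-2$ and $A(x)=\{x-g(x)\}$, where $g$ is continuous and strictly increasing with $0\le g(x)\le x$. The solution is $0$, and for small $\varepsilon$ the $\varepsilon$-solution is $g^{-1}(\varepsilon)$.

The next lemma uses the interior point argument of Robinson [10]. What matters is that the constant is independent of $\varepsilon$.

**Lemma 2.2** *Let $L$ satisfy condition 1, and let $W\subset C$ be bounded. There is $N$ such that, for every $0<\varepsilon\le1$ and every nonempty compact convex $P\subset W$, the point $x=S(P^\varepsilon)$ satisfies*
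$$\langle Lx,y-x\rangle\ge-N\,d_C(y)\qquad\forall y\in P+\varepsilon B.\tag{2}$$

*Proof* Fix a ball $c+\beta_0B\subset C$, and $R\ge1$ with $W\subset c+RB$. Let $y=p+b$ with $p\in P$ and $\|b\|\le\varepsilon$. Put $y^\circ=p+(\varepsilon/R)(c-p)$ and $\beta=\varepsilon\beta_0/R$. Then $y^\circ\in P+\varepsilon B$ and $y^\circ+\beta B\subset C$.

With $\lambda=d_C(y)/(d_C(y)+\beta)$, convexity gives $(1-\lambda)y+\lambda y^\circ\in P^\varepsilon$. This point is within $2\varepsilon\lambda\le2R\,d_C(y)/\beta_0$ of $y$. Since $L$ is bounded on bounded sets, (2) follows. □

**Lemma 2.3** *Consider an admissible problem with $m=M\circ u$, where $u\in E^*$ and $M:\mathbb R\to E$ is bounded and continuous, with $K+M(\sigma)\subset C$ for all $\sigma$. Let $0<\varepsilon\le1$ and $x(\sigma)=S((K+M(\sigma))^\varepsilon)$. If $u(x(\sigma))\ge\sigma$ for some $\sigma$, then there is an $\varepsilon$-solution $x$ with $u(x)\ge\sigma$.*

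*Proof* Let $v=M(\sigma_1)-M(\sigma_2)$. Apply (2) at $x(\sigma_1)$ with $y=x(\sigma_2)+v$, and at $x(\sigma_2)$ with $y=x(\sigma_1)-v$. Adding gives $\mu\|x(\sigma_1)-x(\sigma_2)\|^2\le N\|v\|$. Thus $u(x(\cdot))$ is continuous and bounded, so $u(x(\sigma'))=\sigma'$ for some $\sigma'\ge\sigma$. By Lemma 2.1, $x(\sigma')$ is an $\varepsilon$-solution. □

For an integer $q\ge2$, let $\mathcal D_q$ be the class of nondecreasing functions $\omega:\,]0,\infty[\,\to[0,\infty[$ for which (1) is finite. Equivalently,
$$\sum_{j\ge0}\big(2^{j/2}\omega(2^{-j})\big)^q<\infty.$$
This class contains $\omega(\varepsilon)=\varepsilon$. It is stable under sums, positive multiples and dilations of the variable, and its members are $o(\sqrt\varepsilon)$.

Every positive $\omega\in\mathcal D_q$ is $o(h)$ for some $h\in\mathcal D_q$. Indeed, take $h=\sum_i\min\{\omega,\omega(\varepsilon_i)\}$, where $\varepsilon_i\downarrow0$ so fast that the series converges both uniformly and in the norm defined by (1).

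The integral upper bounds all come from the following lemma. Its device of measuring caps of a parallel body is borrowed from the approximation theory of convex sets [11,12].

**Lemma 2.4** *Let $Z$ be a set of triples $(s,r,p)$ with $0<s\le1$ and $0<r\le N\sqrt s$, where $p$ ranges in a bounded subset of a Euclidean space of dimension $q-1$. Suppose that there are $\theta\in\,]0,1[$ and $c>0$ such that*
$$\operatorname{dist}(p,\operatorname{conv}\{p_i\})\ge c\,r^2/s$$
*whenever $(s,r,p)\in Z$ and finitely many $(s_i,r_i,p_i)\in Z$ satisfy $s_i\ge s$ and $r_i/s_i\le\theta r/s$. Then the function $R(\sigma)=\sup\{r:(s,r,p)\in Z,\ s\le\sigma\}$ belongs to $\mathcal D_q$.*

*Proof* Let $R_j$ be the supremum of $r$ over the triples with $2^{-j-1}<s\le2^{-j}$. Ignore the indices with $R_j=0$. For each other index, choose such a triple $(s_j,r_j,p_j)$ with $r_j\ge R_j/2$. Mark the first index. After marking $i$, mark the least $j>i$ with $r_i/s_i\le\theta r_j/s_j$, if there is one.

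Let $j$ be a marked index other than the first, and let $P$ be the convex hull of the earlier marked points. Then $h=\operatorname{dist}(p_j,P)\ge cr_j^2/s_j$. If $U$ is the Euclidean unit ball, a cap of $p_j+U$ of height $\min\{h,1\}$ lies outside $P+U$. Since $h$ is bounded, this cap has volume at least a constant times $h^{q/2}$. The sets $P+U$ increase with $j$ and stay bounded. Hence
$$\sum_{j\text{ marked}}(r_j^2/s_j)^{q/2}<\infty.$$

If $j$ is unmarked and $i$ is the last marked index before it, then $r_j^2/s_j\le\theta^{-2}2^{i-j+1}r_i^2/s_i$. Summing geometric series gives $\sum_j2^{jq/2}R_j^q<\infty$. Finally, $R(2^{-j})^q\le\sum_{l\ge j}R_l^q$, and another geometric summation proves the claim. □

## 3 Convergence of Approximate Solutions: Arbitrary Domains

In the proofs of upper bounds, we translate so that $x^*=0$, and absorb $m(0)$ into $K$. With $\ell=L0$, we then have
$$m(0)=0,\qquad 0\in K\subset C,\qquad \ell\ge0\text{ on }K.$$
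An $\varepsilon$-solution $x$ is written as
$$x=m+a+b,\qquad m=m(x)\in A(x),\quad a\in K,\quad\|b\|\le\varepsilon,$$
and we put $r=\|x\|$. Thus $\|m\|\le\kappa r$. By condition 1,
$$\langle Lx,y-x\rangle\le\ell(y-x)+\Lambda r\|y\|-\mu r^2\qquad\forall y\in E.\tag{3}$$
Taking $y=m$ gives
$$\delta r^2+\ell(a)\le\|\ell\|\varepsilon.\tag{4}$$

Next, let $\varepsilon\le1$, $a'\in K$ and $0<\eta\le1$. By (4), the sets $A(x)$ stay bounded. We apply (2) to $x+\eta(a'-a)$ and (3) to $m+a'+b$, and obtain
$$\delta r^2\le\ell(a'-a)+\Lambda r(\|a'\|+\varepsilon)+\frac N\eta\,d_C\big(x+\eta(a'-a)\big).\tag{5}$$

**Theorem 3.1** *Every admissible problem satisfies $\rho(\varepsilon)\le(\|Lx^*\|\varepsilon/\delta)^{1/2}$. If $x^*\in\operatorname{int}C$ or $\dim E\le2$, then $\rho(\varepsilon)=O(\varepsilon)$.*

*Proof* The first estimate follows from (4). If $0\in\operatorname{int}C$ and $\varepsilon$ is small, then (5) with $a'=0$ and $\eta=1$ gives $r\le\Lambda\varepsilon/\delta$.

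Let $\dim E\le2$. If $\ell(x)\ge\ell(m)$, then (3) with $y=m$ gives $r=0$. Otherwise $\ell(m+b)\le\ell(x)<\ell(m)$, so some $y_1\in[m,m+b]\subset A(x)+\varepsilon B$ satisfies $\ell(y_1)=\ell(x)$.

We also find $y_0\in C$ on this level of $\ell$. If $\ell(x)\ge0$, take $y_0\in[0,m]$. If $\ell(x)<0$, use a point $c\in C$ with $\ell(c)<0$, chosen independently of $x$ and $\varepsilon$. For small $\varepsilon$, take
$$y_0=m+\lambda(c-m),\qquad\lambda=\frac{\ell(m)-\ell(x)}{\ell(m)-\ell(c)}=O(\varepsilon).$$
In all cases, $\|y_0\|,\|y_1\|\le\kappa r+N\varepsilon$.

The points $x,y_0,y_1$ are collinear. If $x$ lies between the other two, then $r\le\kappa r+N\varepsilon$. Otherwise the middle point $y$ is $y_0$ or $y_1$, and by convexity it belongs to both $C$ and $A(x)+\varepsilon B$. Then (3) gives $\delta r\le N\Lambda\varepsilon$. □

For fixed constraints, the order $\sqrt\varepsilon$ is never reached.

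**Theorem 3.2** *If the problem is admissible and $A$ is constant, then $\rho\in\mathcal D_2$.*

*Proof* The unique $\varepsilon$-solution is $x_\varepsilon=S(K^\varepsilon)$. Consider the triples
$$(s,r,p)=(\varepsilon,\ \|x_\varepsilon\|,\ \ell(x_\varepsilon)/\varepsilon),\qquad\varepsilon\le1,\quad x_\varepsilon\ne0.$$
Here $-\|\ell\|\le p\le0$. Put $\theta=\mu/(2\Lambda)$. If $s_i\ge s$ and $r_i/s_i\le\theta r/s$, then $y=(s/s_i)x_{s_i}$ belongs to $K^s$ and $\|y\|\le\theta r$. By (3), $p_i-p\ge\mu r^2/(2s)$. Lemma 2.4 applies with $q=2$. □

We call $\bar x\in\partial C$ *regular* if there are $t\in E^*$ with $\|t\|=1$ and $N_0>0$ such that
$$\{y:t(y)\ge N_0\|y\|^2\}\subset C-\bar x\subset\{y:t(y)\ge0\}.\tag{6}$$
Such points exist whenever $C\ne E$ and $E$ is isomorphic to a Hilbert space. Indeed, by Stechkin's theorem [13], the points having a nearest point in a given nonempty closed subset of a Hilbert space are dense. Applied to $E\setminus\operatorname{int}C$, this gives a Hilbert ball in $C$ touching $\partial C$. The point of contact is regular.

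In such a space, $J:E\to E^*$ denotes the operator defined by an equivalent inner product. The examples in Theorems 3.3, 4.2 and 5.1 all have $Lx=\ell+J(x-\bar x)$, so that $S$ is a nearest point map for that inner product.

**Theorem 3.3** *Let $E$ be isomorphic to a Hilbert space, with $\dim E\ge3$. Let $\bar x\in\partial C$ be regular and let $\omega\in\mathcal D_2$. Then some admissible problem on $C$, with constant $A$ and solution $\bar x$, attains $\omega$.*

*Proof* Assume $\bar x=0$, and choose $e$ with $\|e\|=t(e)=1$. If $y$ is small and $t(y)\ge0$, then $y+4N_0\|y\|^2e\in C$ by (6). Hence
$$d_C(y)\le4N_0\|y\|^2.\tag{7}$$
Choose $\ell,u\in E^*$ such that $\|\ell-t\|\le1/8$, $\|u\|=1$, and $t,\ell,u$ are linearly independent. Let $e_t,e_\ell,e_u$ be vectors biorthogonal to them.

Put $\gamma(s)=2\omega(4s)+8s$ and $\gamma(0)=0$. Choose $h\in\mathcal D_2$ with $\gamma(4s)=o(h(s))$. Define a convex $C^1$ function $V$ and points $a_s$ by
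$$V(0)=0,\qquad V'(s)=\int_0^s\frac{h(\tau)^2}{\tau^2}\,d\tau,\qquad a_s=se_t+V(s)e_\ell+\gamma(s)e_u.$$
Since $\|a_s\|^2=o(s)$, there is $s_0>0$ such that $V'(s_0)\le1/8$ and $a_s\in C$ for $0\le s\le s_0$. Let $K$ be the closed convex hull of these points. It is compact, being bounded and finite-dimensional. Take $A\equiv K$ and $Lx=\ell+Jx$. As $\ell\ge0$ on $K$, the solution is $0$.

Fix $\varepsilon\le s_0$. Let $(s,b_0)$ minimize $V(s)+\ell(b_0)$ subject to
$$0\le s\le s_0,\qquad\|b_0\|\le\varepsilon,\qquad s+t(b_0)\ge0.\tag{8}$$
Since $V$ is nondecreasing, we may assume $s\le\varepsilon$. The pair $(\varepsilon,-\varepsilon e)$ has value at most $-3\varepsilon/4$, whereas $\ell(b_0)\ge-s-\varepsilon/8$. Hence $s\ge\varepsilon/2$.

Put $H=h(\varepsilon/4)^2/8$. The quantity $V(\sigma)-V(s)-V'(s)(\sigma-s)$ is always nonnegative. For $\sigma\le s/2$, it is at least $\int_{s/2}^s(\tau-s/2)V''(\tau)\,d\tau\ge H$. For $\sigma>s/2$, we have $\gamma(\sigma)\ge\gamma(\varepsilon/4)$. Therefore the affine inequality
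$$\ell(a)-V(s)-V'(s)(t(a)-s)\ge H\Big(1-\frac{u(a)}{\gamma(\varepsilon/4)}\Big)\tag{9}$$
holds at every $a_\sigma$, and so on $K$.

Suppose that the $\varepsilon$-solution $x=a+b$ satisfies $\|x\|<\omega(\varepsilon)$. Then $u(a)\le\omega(\varepsilon)+\varepsilon=\gamma(\varepsilon/4)/2$. The pair $(t(a),b)$ satisfies (8), so optimality gives $V'(s)(t(a)-s)+\ell(b-b_0)\ge0$. Together with (9), this yields
$$\ell(x)\ge\ell(y)+H/2,\qquad y=a_s+b_0\in K+\varepsilon B.$$
Moreover, $t(y)\ge0$ and $\|x\|,\|y\|=O(\gamma(\varepsilon))$. From (2) and (7), we get $H=O(\gamma(\varepsilon)^2)$. For small $\varepsilon$, this contradicts the choice of $h$. □

**Corollary 3.1** *Let $E$ be isomorphic to a Hilbert space. All admissible problems on $C$ satisfy $\rho(\varepsilon)=O(\varepsilon)$ if and only if $C=E$ or $\dim E\le2$. In every other case, the nondecreasing functions attained by admissible problems with constant $A$ are exactly the members of $\mathcal D_2$.*

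## 4 Convergence of Approximate Solutions: Polyhedral Domains

We now let the constraint move. The following criterion uses the notation of Sect. 3, and $|\cdot|_1$ denotes the sum of the absolute values of the coordinates.

**Lemma 4.1** *Consider an admissible problem and finitely many continuous linear maps $\pi$ from $E$ into coordinate spaces, each of rank at most $q$ and with nonnegative coordinates on $K$. Suppose that there are $\theta\in\,]0,1[$, $c>0$ and $N\ge1$ with the following property. For small $\varepsilon$, every $\varepsilon$-solution with $r>N\varepsilon$ satisfies, for one of the maps $\pi$,*
$$|\pi a|_1\le N\varepsilon,\qquad|\pi(a'-a)|_1\ge cr^2\quad\forall a'\in K\cap\theta rB.\tag{10}$$
*Then $\rho\in\mathcal D_q$.*

*Proof* Fix $\pi$. To each of these $\varepsilon$-solutions satisfying (10) for $\pi$, associate the triple $(s,r,p)$ with $s=|\pi a|_1$ and $p=\pi a/s$. Taking $a'=0$ shows that $s\ge cr^2>0$. The points $p$ lie in the intersection of the standard simplex with the range of $\pi$, which has dimension at most $q-1$. Also, $\|a\|\le3r$.

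Suppose that $s_i\ge s$ and $r_i/s_i\le\theta r/(3s)$, and let $\lambda_i$ be convex weights. The point $a'=\sum_i\lambda_i(s/s_i)a_i$ belongs to $K\cap\theta rB$. By (10),
$$s\,\Big|\sum_i\lambda_ip_i-p\Big|_1\ge cr^2.$$
Lemma 2.4 now gives a function $R_\pi\in\mathcal D_q$. For small $\varepsilon$, we have $\rho(\varepsilon)\le N\varepsilon+\sum_\pi R_\pi(N\varepsilon)$. □

In the rest of this section, $3\le n=\dim E<\infty$, $C$ is a polyhedron, and $\bar x\in\partial C$. Let $k$ be the codimension of the smallest face containing $\bar x$, and put
$$q=\min\{k+1,\ n-1\}.\tag{11}$$
After translating $\bar x$ to $0$, the set $C$ is contained in a cone
$$T=\{y:t_i(y)\ge0\ \ \forall i\in I_0\}$$
and coincides with it near $0$. Here $I_0$ is finite, $\|t_i\|=1$, and the $t_i$ have rank $k$.

**Theorem 4.1** *Every admissible problem on the polyhedron $C$ with solution $\bar x$ satisfies $\rho\in\mathcal D_q$, with $q$ given by (11).*

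*Proof* Given an $\varepsilon$-solution, put $I=\{i\in I_0:t_i(m+a)\le2\varepsilon\}$ and $\pi=(\ell,(t_i)_{i\in I})$. There are finitely many such maps, and they are nonnegative on $K$. Since $t_i(m)\ge0$, (4) gives $|\pi a|_1\le N\varepsilon$.

If $\pi$ is injective, then $(1-\kappa)r-\varepsilon\le\|a\|\le N\varepsilon$, so $r=O(\varepsilon)$. We may therefore assume that $\pi$ is not injective. Its rank is then at most $q$.

Let $a'\in K\cap rB$ and $y=x+(a'-a)/2$. For $i\notin I$, we use $m+a'\in C$ to get
$$t_i(y)=\tfrac12t_i(m+a)+\tfrac12t_i(m+a')+t_i(b)\ge0.$$
For $i\in I$, we have $t_i(y)\ge-|t_i(a'-a)|$. Moving $y$ along a fixed interior direction of $T$ shows that $d_C(y)\le N|\pi(a'-a)|_1$ for small $\varepsilon$. By (5),
$$\delta r^2\le N|\pi(a'-a)|_1+\Lambda r(\|a'\|+\varepsilon).$$
With $\theta=\delta/(4\Lambda)$, this gives (10) whenever $\varepsilon\le\theta r$. Lemma 4.1 completes the proof. □

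For the converse, we need caps of prescribed heights to be placed one after another, in a prescribed order. A greedy choice does this.

**Lemma 4.2** *Let $\Omega$ be the closed Euclidean ball of radius $\tau>0$ about the origin of $\mathbb R^{q-2}$ (a point if $q=2$). Let $\alpha_j>0$ satisfy $\sum_j\alpha_j^{q/2}<\infty$. For every large $j_0$, there are $\xi_j\in\Omega$ and $h_j\in[\alpha_j,\tau]$, $j\ge j_0$, such that*
$$h_{j+1}\ge h_j-\alpha_j,\qquad|\xi_i-\xi_j|^2+h_i-\alpha_i-h_j\ge0\quad\text{for }i<j.\tag{12}$$

*Proof* Start with $\psi_{j_0}\equiv\tau$ on $\Omega$. Let $h_j$ be the maximum of $\psi_j$, attained at $\xi_j$, and put
$$\psi_{j+1}(\xi)=\min\{\psi_j(\xi),\ h_j-\alpha_j+|\xi-\xi_j|^2\}.$$
The second inequality in (12) follows from $h_j=\psi_j(\xi_j)\le\psi_{i+1}(\xi_j)$. Since $\psi_j\le h_j$,
$$0\le\psi_j(\xi)-\psi_{j+1}(\xi)\le(\alpha_j-|\xi-\xi_j|^2)_+ .$$
This gives the first inequality. It also shows that the mean of $\psi_j$ over $\Omega$ decreases by at most $\tau^{2-q}\alpha_j^{q/2}$ at step $j$. For large $j_0$, it follows that $h_j\ge\tau/2\ge\alpha_j$ for all $j\ge j_0$. □

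**Theorem 4.2** *Suppose that the norm of $E$ is strictly convex. Let $q$ be given by (11), and let $\omega\in\mathcal D_q$. For every sufficiently small $\kappa>0$, some admissible problem on the polyhedron $C$, with a $\kappa$-Lipschitz translation and solution $\bar x$, attains $\omega$.*

*Proof* We take $\bar x=0$ and $Lx=\ell+Jx$, with $\ell$ chosen below. Any $0<\kappa<\mu/\Lambda$ will do, where $\mu$ and $\Lambda$ are the constants of $J$.

*Step 1: coordinates.* Choose a face $G$ of $T$ of codimension $q-1$. It is the lineality space of $T$ if $k\le n-2$, and a two-dimensional face otherwise. In both cases, $\dim G\ge2$.

The $t_i$ that vanish on $G$ span the annihilator $G^\perp$. Let $f_0$ be their sum, and let $T'=T+\operatorname{span}G$ be the cone that they define. Fix a nonzero $e_u$ in the relative interior of $G$. The remaining $t_i$ are positive at $e_u$, so
$$v\in T',\ \lambda\ge N\|v\|\quad\Longrightarrow\quad v+\lambda e_u\in T.\tag{13}$$

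By strict convexity, each nonzero $\nu\in E^*$ has a unique maximizer $w(\nu)$ on $B$, and $w$ is continuous. Take a coset of $\operatorname{span}G$ in $\operatorname{int}T'$, and normalize its point of least norm. This gives a unit vector $\bar w\in\operatorname{int}T'$. By the Hahn–Banach theorem, $\bar w=w(\bar z)$ for some $\bar z\in G^\perp$. Since $\dim G\ge2$, we can perturb $\bar z$ to a functional $z$ such that
$$z(e_u)=0,\qquad z\notin G^\perp,\qquad w(z)\in\operatorname{int}T'.$$

Complete $f_0$ to a basis $f_0,\dots,f_{q-2}$ of $G^\perp$ with $f_l(\bar w)=0$ for $l\ge1$. Choose $u\in E^*$ with $u(e_u)=1$. The functionals $f_0,\dots,f_{q-2},z,u$ are independent, and we complete $e_u$ to a biorthogonal family $e_0,\dots,e_{q-2},e_z,e_u$. Put $\ell=z+f_0$. For $\xi\in\mathbb R^{q-2}$ with $|\xi|\le\tau$ and for $0\le h\le\tau$, put
$$v(\xi,h)=e_0+\sum_{l\ge1}\xi^le_l+(|\xi|^2+h)e_z,\qquad\nu(\xi,h)=z-2\sum_{l\ge1}\xi^lf_l+(|\xi|^2-h)f_0.$$
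Fix $\tau>0$ and $\beta\in\,]0,1]$ so small that all these vectors and functionals satisfy
$$v\in T',\qquad w(\nu)+\beta B\subset T',\qquad\ell-\nu\ge0\text{ on }T.\tag{14}$$
The first condition can be met because $e_0$ is a positive multiple of $\bar w$ modulo $\operatorname{span}G$. The last can be met because $\ell-\nu\in G^\perp$ is close to $f_0$. Fix $N_1$ with $\|v(\xi,h)\|\le\beta N_1$ throughout.

*Step 2: the set $K$.* Put
$$s_j=8^{-j},\qquad r_j=8\|u\|\,\omega(8N_1s_j)+\sqrt{s_j}/j.$$
Then $s_j=o(r_j)$ and $\sum_j(r_j^2/s_j)^{q/2}<\infty$. Choose $\alpha_j>0$ with $\sum_j\alpha_j^{q/2}<\infty$ and $r_j^2=o(s_j\alpha_j)$. Replacing $\alpha_j$ by $\sup_{i\ge j}2^{j-i}\alpha_i$, we may assume $\alpha_{j+1}\le2\alpha_j$.

With $\xi_j,h_j$ from Lemma 4.2, define for $j\ge j_0$
$$v_j=v(\xi_j,h_j-\alpha_j),\qquad\nu_j=\nu(\xi_j,h_j),\qquad a_j=r_je_u+s_jv_j.$$
Let $K$ be the closed convex hull of the $a_j$. It contains $0=\lim a_j$, and $\ell\ge0$ on $K$. By (13), $K\subset T$ when $j_0$ is large. A direct computation gives
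$$\nu_j(a_i)=s_i\big(|\xi_i-\xi_j|^2+h_i-\alpha_i-h_j\big).$$
By (12), this is nonnegative for $i<j$. It equals $-s_j\alpha_j$ for $i=j$. For $i>j$, it is at least
$$-s_i(\alpha_j+\dots+\alpha_i)\ge-8^{j-i}(2^{i-j+1}-1)s_j\alpha_j\ge-\tfrac12s_j\alpha_j.$$
Since $u(a_i)=r_i>0$, the inequality
$$\nu_j(a-a_j)\ge\tfrac12s_j\alpha_j\big(1-u(a)/r_j\big)\tag{15}$$
holds at every $a_i$, and hence on $K$.

*Step 3: the translation.* For $N_1s_j<\varepsilon\le8N_1s_j$, put
$$m_\varepsilon=\varepsilon w(\nu_j)-s_jv_j+N_2\varepsilon e_u.$$
By (13) and (14), there are constants $N_2,N_3$, independent of $j$ and $j_0$, such that $m_\varepsilon\in T_j:=T\cap N_3s_jB$.

The set $T_j$ has an $(s_j/j^2)$-net of $O(j^{2n})$ points. A polygonal loop in $T_j$, based at $0$ and passing through this net, has length $O(j^{2n}s_j)$. The intervals
$$\Delta_j=\big[r_j/8,\ (r_j+\sqrt{s_j}/j)/8\big]\subset[r_j/8,\ r_j/4]$$
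have disjoint interiors, because $r_{j-1}-r_j\ge\sqrt{s_j}/j$. The length of the $j$th loop is $o(|\Delta_j|)$.

Let $M$ run through the $j$th loop at constant speed on $\Delta_j$, for $j\ge j_0$, and vanish elsewhere. For large $j_0$, the map $M$ is $(\kappa/\|u\|)$-Lipschitz. Moreover, all the sets $K+M(\sigma)$ lie in $T$ and are close to $0$, so they lie in $C$. Thus $m=M\circ u$ defines an admissible problem with solution $0$.

*Step 4: the lower bound.* Let $\varepsilon$ be small, with $N_1s_j<\varepsilon\le8N_1s_j$. Choose $\sigma\in\Delta_j$ with $\|M(\sigma)-m_\varepsilon\|\le s_j/j^2\le r_j^2$. The point
$$y=M(\sigma)+a_j-\varepsilon w(\nu_j)\in K+M(\sigma)+\varepsilon B$$
is within $r_j^2$ of $(r_j+N_2\varepsilon)e_u\in G\cap C$. In particular, $\|y\|=O(r_j)$.

Write the point $x(\sigma)$ of Lemma 2.3 as $x=M(\sigma)+a+b$, with $a\in K$ and $\|b\|\le\varepsilon$. Since $\langle Jx,y-x\rangle\le\langle Jy,y\rangle/4$, (2) gives $\ell(x-y)\le Nr_j^2$. On the other hand,
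$$\ell(x-y)=(\ell-\nu_j)(x)-(\ell-\nu_j)(y)+\nu_j\big(b+\varepsilon w(\nu_j)\big)+\nu_j(a-a_j).$$
The first and third terms are nonnegative. The second is $O(r_j^2)$, because $\ell-\nu_j$ vanishes on $G$. Hence $\nu_j(a-a_j)\le Nr_j^2=o(s_j\alpha_j)$.

By (15), $u(a)\ge r_j/2$ for small $\varepsilon$. Therefore
$$u(x)\ge r_j/2-O(s_j)\ge r_j/4\ge\sigma.$$
Lemma 2.3 gives an $\varepsilon$-solution of norm at least $r_j/(8\|u\|)\ge\omega(\varepsilon)$. □

Every polytope with interior has boundary points with $k\ge n-2$. Together with Theorem 3.1, the two theorems give the following result.

**Corollary 4.1** *Let $C$ be a polytope with nonempty interior in a strictly convex normed space of dimension $n\ge3$. A nondecreasing function is attained by an admissible problem on $C$ if and only if it belongs to $\mathcal D_{n-1}$.*

*Example 4.1* On the cube $[0,1]^n$, $n\ge3$, with the Euclidean norm, consider the rate $\sqrt\varepsilon\,(\log(1/\varepsilon))^{-\beta}$. It is attained by an admissible problem exactly when $\beta>1/(n-1)$. With a fixed constraint, it is attained exactly when $\beta>1/2$.

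## 5 Convergence of Approximate Solutions: Curved Domains

In this section, $E=\mathbb R^n$ is Euclidean, $n\ge3$, and $\partial C$ is twice differentiable at $\bar x$ in the following sense. Translate $\bar x$ to $0$. Let $e$ be the inner unit normal, let $t(y)=\langle e,y\rangle$, and let $\hat y$ be the projection of $y$ onto $e^\perp$. Near $0$, we assume that
$$C=\{y:t(y)\ge\varphi(\hat y)\},\qquad\varphi(v)=\tfrac12\langle Qv,v\rangle+o(\|v\|^2),$$
where $Q$ is symmetric and positive semidefinite on $e^\perp$. Such a point is regular.

Let $k_-\le k_+$ be the extreme eigenvalues of $Q$. If $Q\ne0$, the Kantorovich inequality and its sharpness (see [14]) give
$$\kappa_*:=\inf_{Qv\ne0}\frac{\langle Qv,v\rangle}{\|Qv\|\,\|v\|}=\frac{2\sqrt{k_-k_+}}{k_-+k_+}.$$
If $Q=0$, we put $\kappa_*=1$.

**Theorem 5.1** *In this setting, the following assertions hold.*

1. *Every admissible problem with solution $\bar x$ and $\kappa\le\kappa_*$ satisfies $\rho\in\mathcal D_2$. Every member of $\mathcal D_2$ is attained by such a problem.*
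2. *If $\kappa_*<\kappa<1$, then some admissible problem with solution $\bar x$, $\mu=\Lambda=1$ and a $\kappa$-Lipschitz translation attains $c\sqrt\varepsilon$ for some $c>0$.*

*Proof* (1) The second sentence follows from Theorem 3.3. For the first, we apply Lemma 4.1 with $\pi=(\ell,t)$.

Put $y_0=x-a/2$. By (4), $\varphi(\hat y_0)\le N_1\varepsilon$ for some $N_1$. If $t(m+a)\ge2(N_1+1)\varepsilon$, then $t(y_0)\ge N_1\varepsilon$, so $y_0\in C$. In that case, (5) with $a'=0$ and $\eta=1/2$ gives $r\le\Lambda\varepsilon/\delta$. We may thus assume $t(m+a)<2(N_1+1)\varepsilon$. It follows that $|\pi a|_1\le N\varepsilon$ and $0\le t(x)\le N\varepsilon$.

Let $0<\theta<1$; the constants $N$ below do not depend on $\theta$. Suppose that $\varepsilon\le\theta r$ and $a'\in K\cap\theta rB$. Put $w=a'-a=m-x+a'+b$. Then $\|w\|\le4r$ and $\|m+a'+b\|\le\kappa\|\hat x\|+N\theta r$. Since $\kappa\le\kappa_*$,
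$$\langle Q\hat x,\hat w\rangle\le\kappa\|Q\hat x\|\,\|\hat x\|-\langle Q\hat x,\hat x\rangle+N\theta r^2\le N\theta r^2.$$
For $y=x+\theta w$, we use $t(x)\ge\varphi(\hat x)$ to obtain
$$\varphi(\hat y)-t(y)\le\varphi(\hat y)-\varphi(\hat x)-\theta t(w)\le N\theta^2r^2+o(r^2)+\theta|t(w)|.$$
As $d_C(y)\le(\varphi(\hat y)-t(y))_+$, inequality (5) with $\eta=\theta$ gives
$$\delta r^2\le N|\pi w|_1+N\theta r^2+o(r^2)/\theta.$$
Fix $\theta$ small. Since $r\to0$ uniformly as $\varepsilon\to0$, (10) holds for small $\varepsilon$.

(2) Choose a unit vector $v\perp e$ with $\langle Qv,v\rangle<\kappa\|Qv\|$. A suitable multiple $p$ of $Qv$ then satisfies $\|p\|<\kappa$ and $\langle Qv,v-p\rangle<0$. Put
$$g(w)=\tfrac12\big(R\langle Qw,w\rangle+\|w\|^2\big),$$
where $R>0$ is so large that $R\langle Qv,v-p\rangle+\langle v,v-p\rangle<0$. The strictly convex quadratic $\lambda\mapsto g(p+\lambda(v-p))$ has its minimum at some $\lambda_*>1$. For $w_*=p+\lambda_*(v-p)$, we have
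$$\langle v,w_*\rangle=1+(\lambda_*-1)(1-\langle v,p\rangle)>1.\tag{16}$$

Define
$$K=\operatorname{conv}\{\lambda(v-p)+N_1\lambda^2e:0\le\lambda\le\sigma_0\},\qquad M(\sigma)=\sigma p+N_1\sigma^2e\quad(0\le\sigma\le\sigma_0),$$
and extend $M$ continuously by constants. Choose $N_1$ large and then $\sigma_0$ small. Then $K+M(\sigma)\subset C$ for all $\sigma$, and $M$ is $\kappa$-Lipschitz. With $m(x)=M(\langle v,x\rangle)$ and $Lx=x+Re$, the problem is admissible and has solution $0$. The point $x(\sigma)$ of Lemma 2.3 minimizes $f(x)=R\,t(x)+\|x\|^2/2$ on $(K+M(\sigma))^\varepsilon$.

Let $\sigma=c\sqrt\varepsilon$, where $N_1(1+\lambda_*^2)c^2=1$. For small $\varepsilon$, the point $\sigma w_*+\varepsilon e$ belongs to $K+M(\sigma)\subset C$. Hence $0\le\varphi(\sigma w_*)\le\varepsilon$, and $\sigma w_*+\varphi(\sigma w_*)e$ belongs to $(K+M(\sigma))^\varepsilon$. For $x=x(\sigma)$, it follows that
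$$f(x)\le\sigma^2\big(g(w_*)+o(1)\big).$$
Thus $\|x\|=O(\sigma)$, and $x\in C$ gives $f(x)\ge g(\hat x)+o(\sigma^2)$.

The point $\hat x/\sigma$ is within $\varepsilon/\sigma=o(1)$ of the line through $p$ and $v$. Since $w_*$ is the unique minimizer of $g$ on this line, $\hat x/\sigma\to w_*$. By (16), $\langle v,x(\sigma)\rangle>\sigma$ for small $\varepsilon$. Lemma 2.3 gives an $\varepsilon$-solution of norm at least $c\sqrt\varepsilon$. □

**Corollary 5.1** *Let $C$ be a compact convex body with $C^\infty$ boundary in Euclidean $\mathbb R^n$, $n\ge3$. Every admissible problem on $C$ satisfies $\rho(\varepsilon)=o(\sqrt\varepsilon)$ if and only if $C$ is a ball.*

*Proof* By Theorems 3.1 and 5.1, the property holds exactly when $\kappa_*=1$, that is, $k_-=k_+$, at every boundary point. A compact connected smooth hypersurface all of whose points are umbilic is a sphere. □

## 6 Conclusions

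The examples in Theorems 3.3, 4.2 and 5.1 have an affine, strongly monotone operator and a Lipschitz constraint map with compact convex values in a fixed compact set. They therefore satisfy the hypotheses of the existence result [3, Theorem 4.1], and they limit any quantitative answer to the convergence question in [3]. For admissible problems, no general estimate can improve on the order $\sqrt\varepsilon$. For fixed constraints, polytopes and Euclidean balls, the possible improvement is described exactly by (1), under the stated assumptions on the norm.

Our lower bounds for moving constraints concern the farthest $\varepsilon$-solution, and we have not determined the rate for the nearest one. Also open are the optimal exponent on polyhedra when the norm is not strictly convex, and the rate at boundary points that are neither polyhedral nor twice differentiable.

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
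2. Castellani, M., Giuli, M.: Approximate solutions of quasiequilibrium problems in Banach spaces. J. Global Optim. **64**, 615–620 (2016)
3. Alleche, B., Rădulescu, V.D.: Solutions and approximate solutions of quasi-equilibrium problems in Banach spaces. J. Optim. Theory Appl. **170**, 629–649 (2016)
4. Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
5. Daniel, J.W.: The continuity of metric projections as functions of the data. J. Approx. Theory **12**, 234–239 (1974)
6. Attouch, H., Wets, R.J.-B.: Quantitative stability of variational systems II. A framework for nonlinear conditioning. SIAM J. Optim. **3**, 359–381 (1993)
7. Yen, N.D.: Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. Math. Oper. Res. **20**, 695–708 (1995)
8. Ross, J., Witt Nyström, D.: Differentiability of the argmin function and a minimum principle for semiconcave subsolutions. arXiv:1808.04402
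9. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
10. Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)
11. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
12. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
13. Stechkin, S.B.: Approximation properties of sets in normed linear spaces. Rev. Math. Pures Appl. **8**, 5–18 (1963)
14. Gustafson, K.E., Rao, D.K.M.: Numerical Range. Springer, New York (1997)
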